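# Robust global stability of linear active disturbance rejection control for revolute mechanisms requires a flat inertia metric

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks for which mechanisms the global guarantees of linear active disturbance rejection control (ADRC) survive Coriolis and centrifugal forces. The plant is a fully actuated Lagrangian system with a smooth periodic inertia matrix, driven through first-order input dynamics. The main result is that the inertia metric must be flat. Every other mechanism, however weakly coupled, is shown to admit a periodic motion under a constant non-zero torque.

For such mechanisms two consequences follow for every tuning. If $b$ bounds the disturbance amplitude and three derivatives of the reference, the worst asymptotic tracking error grows at least like $b^{3/2}$. If the nominal loop is globally practically stable, a time-varying parasitic lag of arbitrarily small gain produces an unbounded solution. Both results also cover PID control.

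Conversely, flatness is sufficient for a linear error bound and a positive stability margin in two-joint arms and in weakly coupled mechanisms with any number of joints. This requires the product of the viscous friction bound and the input time constant to be small. For a two-axis telescope mount the criterion reduces to two equalities for the inertia tensor of the tube.

## 1 Introduction

Motion control of multi-axis machines relies largely on linear feedback, with the interaction between the axes treated as a disturbance. The ADRC method of Han and Gao [9, 10] makes this practice systematic: an extended state observer estimates everything that is missing from a double-integrator model, and the estimate is cancelled. On compact sets of initial states the approach is justified by high-gain arguments [8]. Global results usually require bounds on the derivatives of the uncertainty, as in the recent exact criteria for PID control [20].

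Patelski and Pazderski [18] analysed linear ADRC with first-order input dynamics and a disturbance whose partial derivatives are bounded. Their Lyapunov inequality gives global exponential convergence to a ball, whose radius grows linearly with the bounds on the reference derivatives. They point out that mechanisms with revolute joints violate their hypothesis because of Coriolis and centrifugal forces. They also argue that a suitable mass distribution restores it approximately, at least on bounded sets. This raises the question studied here: which mass distributions allow global conclusions of this kind?

The robotics literature gives partial answers. Linear controllers with integral action are semi-globally stabilising [17], a nonlinear integrator gives global regulation [13], and PD control is input-to-state stable with a nonlinear gain [1]. Zhao, Zhu and Guo [19] recently constructed a manipulator model which no PID controller with scalar gains regulates globally. It is also known that a change of coordinates removes the Coriolis terms exactly when the inertia metric is flat [4]. This last fact obstructs one design method, but it does not show that feedback fails on a curved mechanism.

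The size of the Coriolis terms does not settle the question either. At speed $b$ they are of order $b^2$, but they oscillate at frequencies of order $b$ and may cause only a bounded ripple in position. What matters is whether the mechanism can rectify them into a steady torque.

We prove that every non-flat mechanism can do so. The proof combines a deformation argument on a loop space with the solution of the Hopf conjecture by Burago and Ivanov [5]. It needs no genericity assumption and works for any number of joints. We deduce that on a non-flat mechanism no tuning of linear ADRC has a linear error bound or a positive global stability margin against time-varying input dynamics. A converse is then proved for two-joint arms and for weakly coupled mechanisms, when viscous friction or the input lag is small.

To our knowledge, curvature has not previously been shown to obstruct linear feedback in this way. In comparison with [19], the obstruction applies to every non-flat revolute mechanism and to matrix gains and observers. On the other hand, it concerns robust rather than nominal stability.

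Section 2 introduces the plant and the controllers and contains the analysis. Section 3 applies the results to serial arms and to a telescope mount. Section 4 gives conclusions, and routine computations are collected in the Appendix.

## 2 Controller design and stability analysis

### 2.1 Dynamics of a cascaded mechanical system

Let $x\in\mathbb R^n$, $n\ge2$, be the vector of joint angles, counted with full turns, and let $\mathbb L:=2\pi\mathbb Z^n$. For an inertia matrix $M$ define

$$
\mathcal E[x]:=\frac{d}{dt}\big(M(x)\dot x\big)-\frac12\nabla_x\big(\dot x^TM(x)\dot x\big)=M(x)\big(\ddot x+\Gamma_x(\dot x,\dot x)\big),
$$

where $\Gamma_x$ is the symmetric bilinear map given by the Christoffel symbols. The plant is

$$
\mathcal E[x]=u+h(x,\dot x)+d. \tag{1}
$$

Here $h$ describes gravity and friction, and $d$ is a piecewise continuous disturbance. The torque $u$ is produced from the command $v$ by the input dynamics

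$$
T\dot u=-u+v, \tag{2}
$$

where $T$ is diagonal and positive.

**Assumption 1.** The matrix $M(x)$ is symmetric, positive definite, $C^\infty$ and $\mathbb L$-periodic. The function $h$ is locally Lipschitz and satisfies $|h(x,\dot x)|\le h_0+h_1|\dot x|$.

The matrix $M$ defines a Riemannian metric on $\mathbb R^n$, whose distance is denoted by $\operatorname{dist}$. Its geodesics are the solutions of $\mathcal E[x]=0$. The mechanism is called *flat* if the curvature tensor of this metric vanishes identically. A flat inertia matrix need not be constant.

### 2.2 Control system design

Let $x_d$ be a bounded $C^3$ reference and let $e:=x_d-x$. The controller of [18] is

$$
\begin{aligned}
\dot{\hat z}_1&=K_1(x-\hat z_1)+\hat z_2,\\
\dot{\hat z}_2&=K_2(x-\hat z_1)+\hat z_3+h_u+Bv,\\
\dot{\hat z}_3&=K_3(x-\hat z_1),\\
Bv&=K_p(x_d-\hat z_1)+K_d(\dot x_d-\hat z_2)+\ddot x_d-h_u-\hat z_3 .
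\end{aligned} \tag{3}
$$

A *tuning* consists of positive diagonal gain matrices, a non-singular constant matrix $B$, and a bounded, locally Lipschitz compensation term $h_u$ computed from the estimates and the reference.

The negative results do not depend on this particular structure. We therefore describe the controller and the input dynamics together by

$$
\dot\xi=A_c\xi+B_ce+F_1\dot x_d+F_2\ddot x_d+g_1,\qquad u=C_c\xi+D_ce+g_2 . \tag{4}
$$

The matrices are constant. The terms $g_1,g_2$ are locally Lipschitz functions of $(x,\dot x,\xi,x_d,\dot x_d,\ddot x_d)$ with

$$
|g_1|\le g_0,\qquad |g_2|\le g_0\big(1+|\dot x|+|\dot x_d|+|\ddot x_d|\big).
$$

Ideal derivative action is included in $g_2$. We write

$$
K(s):=C_c(sI-A_c)^{-1}B_c+D_c,\qquad \zeta:=(e,\dot e,\xi),
$$

and denote by $m\ge0$ the order of the pole of $K$ at the origin. Appendix A.1 shows that (2)–(3) has the form (4) with $m=1$.

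Let $\mathcal P(b)$ be the supremum of $\limsup_{t\to\infty}|e(t)|$ over all references, disturbances and solutions on $[0,\infty)$ for which

$$
|\dot x_d|,\ |\ddot x_d|,\ |\dddot x_d|,\ |d|\ \le\ b. \tag{5}
$$

Unmodelled input dynamics are represented by a parasitic lag in parallel with the drive,

$$
\dot w=a(t)(u-w),\qquad d=\Delta(t)w,\qquad 0\le a\le1,\qquad \int_0^\infty a\,dt=\infty,\qquad \|\Delta\|\le\mu, \tag{6}
$$

where $a$ and $\Delta$ are piecewise continuous. The peak-to-peak gain of (6) is at most $\mu$.

We study three properties of the closed loop.

* **P1** (linear error bound). There is $C$ such that $\mathcal P(b)\le C(1+b)$ for all $b$.
* **P2** (exponential estimate under gain errors). There are $\mu,C,\lambda>0$ such that, for $x_d\equiv0$ and $d=\Delta(t)u$ with $\|\Delta\|\le\mu$, every solution satisfies
$$|\zeta(t)|\le C\exp(-\lambda(t-t_0))\,|\zeta(t_0)|+C,\qquad t\ge t_0 .$$
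* **P3** (positive stability margin). There are $\mu,\rho>0$ such that, for $x_d\equiv0$ and every perturbation (6), every solution exists for all $t\ge0$ and satisfies $\limsup|\zeta(t)|<\rho$.

An exponentially stable linear loop has all three properties.

### 2.3 Periodic motions under a constant torque

We look for a smooth curve $\gamma$, a vector $k\in\mathbb L$ and a constant torque $U$ such that

$$
\gamma(\theta+1)=\gamma(\theta)+k,\qquad \mathcal E[\gamma]=U,\qquad U\ne0 . \tag{7}
$$

Such a motion is periodic modulo full turns of the joints. The analysis uses the displacement functions

$$
\ell_k(x):=\operatorname{dist}(x,x+k),\qquad k\in\mathbb L,
$$

which are continuous and $\mathbb L$-periodic. There are two cases.

#### Case 1: some $\ell_k$ is not constant

We split a loop into its mean and its oscillating part, so that the torque appears as a Lagrange multiplier. This device is familiar from the forced pendulum equation [15]. Write

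$$
\gamma(\theta)=\theta k+z+\eta(\theta),\qquad S(z,\eta):=\frac12\int_0^1\gamma'^TM(\gamma)\gamma'\,d\theta .
$$

Here $z\in\mathbb R^n$, and $\eta$ belongs to the Hilbert space of $1$-periodic $H^1$ functions with zero mean, normed by $\|\eta'\|_{L^2}$. The functional $S$ is smooth and $\mathbb L$-periodic in $z$. On each sublevel set, $\|\eta'\|_{L^2}$, $\|\eta\|_\infty$ and the gradient of $S$ are bounded. The Cauchy–Schwarz inequality gives

$$
S(z,\eta)\ge\tfrac12\ell_k(\gamma(0))^2,\qquad \min S=\tfrac12\min\ell_k^2 . \tag{8}
$$

The critical values of $S$ form a null set (Appendix A.2). We can therefore choose a regular value $\alpha$ with

$$
\tfrac12\min\ell_k^2<\alpha<\tfrac12\max\ell_k^2 .
$$

We claim that $\nabla_\eta S$ vanishes somewhere on $\{S=\alpha\}$. Suppose that it does not. The compactness property in Appendix A.2 then gives $\|\nabla_\eta S\|\ge\varepsilon>0$ on this set.

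Choose $(z_0,\eta_0)$ with $S(z_0,\eta_0)<\alpha$, and a point $x_*$ at which $\ell_k$ is maximal. Put

$$
r:=|x_*-z_0|+\sup\{\|\eta\|_\infty:\ S(z,\eta)\le\alpha\}.
$$

For $p\in\mathbb R^n$ with $|p|\le r$, consider the deformation

$$
\frac{d\eta}{dt}=-L\,\nabla_\eta S(z_0+tp,\eta),\qquad \eta|_{t=0}=\eta_0,\qquad 0\le t\le1 .
$$

At any point where $S=\alpha$ we have

$$
\frac{dS}{dt}\le r\sup_{S=\alpha}|\partial_zS|-L\varepsilon^2,
$$

which is negative for a large constant $L$. Hence the solution remains in $\{S<\alpha\}$ and exists on $[0,1]$. Its final value $\eta_p$ depends continuously on $p$.

The map $p\mapsto x_*-z_0-\eta_p(0)$ sends the ball $|p|\le r$ into itself, so by Brouwer's theorem it has a fixed point. The corresponding loop $(z_0+p,\eta_p)$ satisfies $\gamma(0)=x_*$ and $S<\alpha$. This contradicts (8) and proves the claim.

At the point just found, $\mathcal E[\gamma]$ annihilates all periodic test functions with zero mean. It is therefore a constant $U$ in the sense of distributions. It follows that $M(\gamma)\gamma'$ is absolutely continuous, and then that $\gamma$ is smooth. Finally, $U=-\partial_zS\neq0$ because $\alpha$ is a regular value. Thus (7) has a solution.

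#### Case 2: every $\ell_k$ is constant

We show that the metric is flat. The argument uses calibrated curves, as in Aubry–Mather and weak KAM theory [7, 14]. Related characterisations of flat two-dimensional tori are due to Innami and Bangert [3, 12]; see also [2] for the relation between invariant graphs and conjugate points. We use the following result, proved by Hopf [11] for $n=2$ and by Burago and Ivanov [5] in general:

*A smooth Riemannian metric on the $n$-torus without conjugate points is flat.*

The numbers $\ell_k=\ell_{-k}$ are bounded above and below by positive multiples of $|k|$. Hence

$$
\|\sigma\|_*:=\sup_{k\ne0}\frac{\sigma^Tk}{\ell_k}
$$

is a norm on $\mathbb R^n$. Fix $\sigma$ with $\|\sigma\|_*=1$. Call a function $\varphi:\mathbb R^n\to\mathbb R$ *admissible* if it is $1$-Lipschitz with respect to $\operatorname{dist}$ and

$$
\varphi(x+k)=\varphi(x)+\sigma^Tk\qquad\text{for all }k\in\mathbb L.
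$$

One admissible function is $\varphi(x)=\inf_k\big(\operatorname{dist}(0,x+k)-\sigma^Tk\big)$. It is finite because each term is at least $\ell_k-\operatorname{dist}(0,x)-\sigma^Tk\ge-\operatorname{dist}(0,x)$.

The *defect* of an arc is its length minus the increment of $\varphi$ along it. Defects are non-negative and additive. An arc of zero defect is a shortest path, so it is a geodesic without corners. Since $\ell_k$ is constant, a shortest path from any point $x$ to $x+k$ has the same defect

$$
\delta_k:=\ell_k-\sigma^Tk .
$$

*Step 1: $\inf_{k\ne0}\delta_k=0$.* Suppose that $\delta_k\ge\varepsilon$ for all $k\neq0$, where $0<\varepsilon<1$. Partition the torus $\mathbb R^n/\mathbb L$ into $n_0$ sets of diameter less than $\varepsilon/4$. On a shortest path from $0$ to $k$, mark the points at integer arc length. At least $\ell_k/n_0$ of them project into one set of the partition.

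Let $x,x'$ be two successive points of this kind. Then $\operatorname{dist}(x',x+k')<\varepsilon/4$ for some $k'\in\mathbb L$, and $k'\neq0$ because $\operatorname{dist}(x,x')\ge1$. The arc from $x$ to $x'$ has defect at least

$$
(\ell_{k'}-\varepsilon/4)-(\sigma^Tk'+\varepsilon/4)\ge\varepsilon/2 .
$$

Summation gives $\delta_k\ge\frac\varepsilon2(\ell_k/n_0-1)$. Together with $\delta_k\ge\varepsilon$, this yields $\delta_k\ge\varepsilon\ell_k/(3n_0)$ for all $k\neq0$. Hence $\|\sigma\|_*\le1-\varepsilon/(3n_0)$, which is a contradiction.

*Step 2: a distinguished direction at every point.* Choose $k_i\neq0$ with $\delta_{k_i}\to0$, and fix $x$. Consider shortest paths from $x-k_i$ to $x$ and from $x$ to $x+k_i$. Their lengths are at least $\ell_{\min}:=\min_{k\neq0}\ell_k$, and their defects tend to zero.

Passing to a subsequence, we obtain two geodesic segments of length $\ell_{\min}$, one ending at $x$ and one starting at $x$. Both have zero defect for *every* admissible $\varphi$. Their concatenation has no corner, so they share a unit tangent $V_\sigma(x)$.

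Any arc that starts or ends at $x$ and has zero defect for some admissible $\varphi$ can be joined to one of these segments. Its tangent at $x$ is therefore $V_\sigma(x)$. By repeatedly appending the outgoing segment at the end point, we see that the geodesic issued from $V_\sigma(x)$ is a shortest path for all positive times.

*Step 3: every direction is distinguished.* Let $\sigma_i\to\sigma$ on the unit sphere of $\|\cdot\|_*$. Admissible functions for $\sigma_i$ that vanish at the origin have a locally uniformly convergent subsequence, and its limit is admissible for $\sigma$. Every accumulation point of $V_{\sigma_i}(x)$ thus starts an arc of zero defect, and equals $V_\sigma(x)$ by Step 2. Hence $\sigma\mapsto V_\sigma(x)$ is continuous.

If $\varphi$ is admissible for $\sigma$, then $-\varphi$ is admissible for $-\sigma$. Reversing the incoming segment shows that $V_{-\sigma}(x)=-V_\sigma(x)$. By Borsuk's theorem, a continuous odd map between $(n-1)$-spheres is onto.

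Consequently every geodesic in $\mathbb R^n$ is a shortest path for all times. There are no conjugate points, and the metric is flat.

The two cases together prove the following statement.

**Proposition 1.** *If $M$ satisfies Assumption 1 and is not flat, then (7) has a smooth solution. That is, the mechanism admits a periodic motion under a constant non-zero torque.*

**Remark 1.** For every time law $\theta(t)$ and every $z\in\mathbb L$, the chain rule gives

$$
\mathcal E[\gamma(\theta)+z]=\dot\theta^2\,U+\ddot\theta\,M(\gamma(\theta))\gamma'(\theta). \tag{9}
$$

A motion with speed of order $\nu$ can therefore balance a slowly varying torque of order $\nu^2$. This is the only consequence of curvature used below.

### 2.4 Tracking precision of the closed-loop system

Let $M$ be non-flat, and fix a solution of (7). We exclude only degenerate controllers.

**Assumption 2.** The matrix

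$$
\Sigma(s):=\begin{bmatrix}A_c-sI&B_c\\C_c&D_c\end{bmatrix}
$$

is non-singular at $s=0$. The matrix $[\,A_c-sI,\ \ B_c+sF_1+s^2F_2\,]$ has full row rank for $\operatorname{Re}s\ge0$.

If $F_1=F_2=0$, both conditions are necessary for the linear part of (4), with any derivative action, to stabilise a constant inertia. Indeed, failure of the first gives a closed-loop pole at zero, and failure of the second gives an uncontrollable non-decaying mode. Every tuning of (2)–(3) satisfies Assumption 2 (Appendix A.1).

For small $s$ define vectors $\Xi(s)$ and $G(s)$ by

$$
\Sigma(s)\begin{bmatrix}\Xi(s)\\G(s)\end{bmatrix}=\begin{bmatrix}0\\U\end{bmatrix}.
$$

For small $s\neq0$ we have $K(s)G(s)=U$, so $|G(s)|\ge c|s|^m$ with $c>0$. For a large parameter $\beta$ put

$$
\Omega:=\beta^{-1/(m+1)},\qquad \nu^2:=\frac{\beta}{\Omega\,|G(2j\Omega)|},\qquad \theta(t):=\frac\nu\Omega\sin\Omega t .
$$

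Then $\nu=O(\beta)$. In this subsection all implied constants are independent of $\beta$ and $t$. Define

$$
\begin{bmatrix}\xi_*\\e_*\end{bmatrix}:=\frac{\nu^2}{2}\left(\begin{bmatrix}\Xi(0)\\G(0)\end{bmatrix}+\operatorname{Re}\left(\begin{bmatrix}\Xi(2j\Omega)\\G(2j\Omega)\end{bmatrix}\exp(2j\Omega t)\right)\right).
$$

These signals satisfy

$$
\dot\xi_*=A_c\xi_*+B_ce_*,\qquad C_c\xi_*+D_ce_*=\dot\theta^2U . \tag{10}
$$

The oscillating part of $e_*$ has a complex amplitude of norm $\beta/(2\Omega)$. Hence $\limsup|e_*|\ge\beta/(3\Omega)$, while the first three derivatives of $x_r:=\theta k+e_*$ are $O(\beta)$.

We now prescribe the motion $x:=\gamma(\theta)$ and the reference $x_d:=x_r+y$, where the correction $y$ is still to be chosen. The ripple $\varrho:=\gamma(\theta)-\theta k$ is $O(1)$, and $e=e_*+y-\varrho$. The deviation $\tilde\xi:=\xi-\xi_*$ obeys

$$
\dot{\tilde\xi}=A_c\tilde\xi+B_cy+F_1\dot y+F_2\ddot y+\big(F_1\dot x_r+F_2\ddot x_r-B_c\varrho+g_1\big).
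$$

The term in brackets is $O(\beta)$.

Regard $(\tilde\xi,y,\dot y,\ddot y)$ as a state and $\dddot y$ as an input. By the Hautus test, the rank condition in Assumption 2 says exactly that this system is stabilisable. Generate $\dddot y$ by a fixed stabilising linear feedback, starting from the zero state. Then $\tilde\xi$, $y$ and the first three derivatives of $y$ are $O(\beta)$ for all $t\ge0$.

Since $\dot x=O(\beta)$, equations (4) and (10) give $u=\dot\theta^2U+O(\beta)$. Equation (9) gives $\mathcal E[x]=\dot\theta^2U+O(\beta)$. Thus the prescribed signals solve the closed loop with the continuous disturbance

$$
d:=\mathcal E[x]-u-h=O(\beta).
$$

The reference is bounded, (5) holds with $b$ equal to a fixed multiple of $\beta$, and $\limsup|e|\ge\beta/(3\Omega)-O(\beta)$. This proves the following.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $M$ be non-flat. Then there is $c>0$ such that, for all sufficiently large $b$,*

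$$
\mathcal P(b)\ge c\,b^{\,1+1/(m+1)} .
$$

*In particular, P1 fails. For every tuning of (2)–(3) the exponent is $3/2$.*

### 2.5 Stability analysis for a non-flat mechanism

We now set $x_d\equiv0$ and use (9) to wind up the disturbance estimate.

**Assumption 3.** The controller has integral action of order $m\ge1$ on all axes. More precisely, $K_I:=\lim_{s\to0}s^mK(s)$ is non-singular, and $\|\exp(A_ct)\|=O\big((1+t)^{m-1}\big)$ for $t\ge0$.

This covers every tuning of (2)–(3), and PID control with any non-singular integral gain matrix. Expanding $K(s)/s$ into partial fractions shows that the step response of $K$ is

$$
K_I\,t^m/m!+O\big((1+t)^{m-1}\big). \tag{11}
$$

Fix $\rho>0$ and a horizon $\tau\ge2$, and let $R$ be large. Choose $z\in\mathbb L$ with $z=-m!\,RK_I^{-1}U+O(1)$. Starting at time $-2$ from any state with $|\zeta|\le\rho$, prescribe the following motion.

1. On $[-2,-1]$ the mechanism is brought to rest with constant deceleration.
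2. On $[-1,0]$ it moves from rest to rest along a shortest geodesic to $\gamma(0)+z$, with a fixed smooth time law.
3. On $[0,\tau]$ it follows $x=\gamma(\theta)+z$, where $\theta(0)=0$ and $\dot\theta=\sqrt R\,\vartheta(t)$. Here $\vartheta$ is a fixed smooth function with $\vartheta(0)=0$ and $\vartheta(t)^2=t^m$ for $t\ge1$.

Let $\xi$ and $u$ be the response of (4) to this motion, and put $d:=\mathcal E[x]-u-h$.

The geodesic in the second stage has length $O(R)$. By (9) with $U=0$, following it requires a torque $O(R)$. Hence $\zeta$, $u$ and $d$ are $O(R)$ on $[-2,0]$.

In the third stage,

$$
e=m!\,RK_I^{-1}U+O_\tau(\sqrt R),\qquad \dot x=O_\tau(\sqrt R),\qquad \mathcal E[x]=R\vartheta^2U+O_\tau(\sqrt R),
$$

where the subscript marks constants that may depend on $\tau$. Assumption 3 and (11) then give

$$
u=Rt^mU+O\big(R(1+t)^{m-1}\big)+O_\tau(\sqrt R).
$$

Consequently there is a constant $c_1$, independent of $\tau$ and $R$, with the following property. For all $R\ge R_0(\tau,\rho)$ we have $|d|\le c_1R$ on $[-2,0]$, and on $[0,\tau]$

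$$
|d|+|u-Rt^mU|\le c_1R(1+t)^{m-1},\qquad |\zeta|\le c_1R(1+t)^m,\qquad |e|\ge R/c_1 . \tag{12}
$$

The torque thus outgrows the disturbance that causes it by a factor of order $t$.

*Gain errors.* Fix $\mu>0$. By (12) there is $t_0$, independent of $\tau$ and $R$, such that $u\neq0$ and $|d|\le\mu|u|$ on $[t_0,\tau]$. On this interval $d=\Delta u$ with $\Delta:=du^T/|u|^2$ and $\|\Delta\|\le\mu$. Property P2 would imply

$$
R/c_1\le C\exp(-\lambda(\tau-t_0))\,c_1R(1+t_0)^m+C .
$$

This is false if first $\tau$ and then $R$ are taken large.

*Parasitic lag.* Suppose that every solution with $d\equiv0$ exists for all times and satisfies $\limsup|\zeta|<\rho$. Fix $\mu>0$ and put

$$
W_R:=c_1R(1+\tau)^{m-1}/\mu,\qquad \hat U:=U/|U| .
$$

By (12) we can fix $\tau$ so large that $\hat U^Tu\ge4W_R$ on $[\tau-1,\tau]$, for every $R\ge R_0(\tau,\rho)$.

Start from $|\zeta|\le\rho$ and $\hat U^Tw\ge W_R$, and run the three stages. Take $a=1$ on $[\tau-1,\tau]$ and $a=0$ before. Then $\hat U^Tw\ge W_R$ throughout, and at the end

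$$
\hat U^Tw(\tau)\ge\big(4-3\exp(-1)\big)W_R\ge W_{2R}.
$$

Since $|d|\le\mu W_R\le\mu|w|$, the disturbance has the form (6) with $\Delta:=dw^T/|w|^2$.

Next set $a=0$ and $\Delta=0$ until the nominal loop has returned to $|\zeta|\le\rho$. The state $w$ does not change during this time. The construction can now be repeated with $2R$ in place of $R$, and so on indefinitely. Each cycle contributes $1$ to $\int a\,dt$, and in cycle $i=0,1,\dots$ the error reaches $2^iR/c_1$.

The analysis is summarised as follows.

**Proposition 3.** *Let Assumptions 1 and 3 hold, let $M$ be non-flat and let $x_d\equiv0$. Then P2 and P3 both fail. Moreover, if all solutions with $d\equiv0$ exist for all times and share an ultimate bound, then for every $\mu>0$ there are a perturbation (6) and a solution whose position error is unbounded.*

**Remark 2.** The reference in Proposition 3 is constant. The conclusion is therefore unaffected by any feedforward computed from the reference alone, including exact inverse dynamics. The recycling of a large gain into an unbounded solution follows the usual necessity argument for the small-gain condition [6]. What is new is that curvature makes this gain infinite for every tuning.

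### 2.6 Stability analysis for a flat mechanism

Let $M$ be flat. Then $\mathbb R^n$ with this metric is isometric to Euclidean space. By Bieberbach's theorem, a subgroup of finite index in $\mathbb L$ acts by translations. Every element of $\mathbb L$ commutes with these, and so is a translation itself. After a linear change of variables we obtain a diffeomorphism $\psi$ and a constant matrix $\bar M\succ0$ such that

$$
M=D\psi^T\bar M\,D\psi,\qquad \psi(x)-x\ \text{ is $\mathbb L$-periodic}.
$$

The controller still acts in the joint coordinates, so $D\psi$ appears as a varying input gain. We impose the following condition on it.

**C1.** There is a constant matrix $N$ such that $N\,D\psi(x)+D\psi(x)^TN^T\succ0$ for all $x$.

In the coordinates $y=\psi(x)$, the plant (1) becomes

$$
\ddot y=J(x)Bu+\bar M^{-1}D\psi^{-T}(h+d),\qquad J:=\bar M^{-1}D\psi^{-T}B^{-1}.
$$

In this subsection $\|\cdot\|$ denotes the vector norm defined by $\bar M$ and its induced norm, and $T_{\max}$ is the largest time constant. By C1, the matrix $N$ is non-singular and $D\psi^{-T}N$ has a uniformly positive definite symmetric part. Take $B^{-1}=\epsilon N$. Then

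$$
\|(J-I)p\|^2=\|p\|^2-2\epsilon\,p^TD\psi^{-T}Np+O(\epsilon^2)\|p\|^2 .
$$

For a small fixed $\epsilon>0$ we therefore have $\|J(x)-I\|\le\chi_0<1$ for all $x$.

We use the gains

$$
K_1=3\omega I,\quad K_2=3\omega^2I,\quad K_3=\omega^3I,\quad K_p=(\kappa\omega)^2I,\quad K_d=2\kappa\omega I . \tag{13}
$$

Let $d=\Delta(t)u+d_0$, where the gain of $\Delta$ is at most $\mu$, and let $b$ bound $\dot x_d$, $\ddot x_d$ and $d_0$. Define

$$
\tilde y:=y-x_d,\qquad f:=\ddot y-Bu,\qquad X:=(\tilde y,\dot{\tilde y},\xi).
$$

Since $e+\tilde y=\psi(x)-x$ is bounded, the closed loop takes the form

$$
\dot X=HX+Wf+O(1+b).
$$

Here $(H,W)$ describes (2)–(3) connected to the linear plant $\ddot y=Bu+f$.

Fix $\chi\in(\chi_0,1)$. For small $\mu$, Young's inequality gives

$$
\|f\|^2\le\chi^2\|Bu\|^2+c_2h_1^2\|\dot{\tilde y}\|^2+c_3(1+b)^2, \tag{14}
$$

where $c_2$ depends only on $M$, $B$ and $\chi$.

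Appendix A.3 shows that $H$ is Hurwitz when $\omega T_{\max}$ is small. It also bounds the $H_\infty$ norms from $f$ to $Bu$ and from $f$ to $\dot{\tilde y}$ by $1+11\kappa+O(\omega T_{\max})$ and $O(1/\omega)$, respectively. Fix $\kappa\in(0,1]$ with $\chi(1+11\kappa)<1$. The norm from $f$ to $(\chi Bu,\ \sqrt{c_2}\,h_1\dot{\tilde y})$ is then less than one under the following condition, in which $\varepsilon_0>0$ is determined by $M$ and the choices just made.

**C2.** $h_1/\varepsilon_0\le\omega\le\varepsilon_0/T_{\max}$.

The strict bounded real lemma [21] and (14) now give a positive definite quadratic form $V$ with $\dot V\le-2\lambda V+c_4(1+b)^2$ for some $\lambda>0$. In the original variables,

$$
|\zeta(t)|\le C\exp(-\lambda(t-t_0))\,|\zeta(t_0)|+C(1+b). \tag{15}
$$

This contains P1 and P2.

To obtain P3, apply (15) with $d_0$ equal to the output of (6), and reduce $\mu$ so that $C\mu<1$. The torque $u$ is a component of $\zeta$, and $|w(t)|\le\max\big(|w(0)|,\sup_{[0,t]}|u|\big)$. Hence every solution is bounded. Since $\int a\,dt=\infty$, we also have $\limsup|w|\le\limsup|u|$. Applying (15) with large $t_0$ gives $\limsup|\zeta|\le C/(1-C\mu)$.

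**Proposition 4.** *Let Assumption 1 hold, and let $M$ be flat and satisfy C1. There are $B$, $\kappa$ and $\varepsilon_0$, depending only on $M$, such that (1)–(3) with the gains (13) has properties P1, P2 and P3 for every $\omega>0$ satisfying C2.*

Condition C1 holds automatically for flat mechanisms of two kinds (Appendix A.4):

* *two-joint arms*, for which $n=2$ and $M$ does not depend on $x_1$;
* *weakly coupled mechanisms*, for which $|\Gamma_x(p,p')|\le\Gamma_0|p||p'|$ with $\Gamma_0<\ln2/(\pi\sqrt n)$.

Condition C2 can be met whenever $h_1T_{\max}\le\varepsilon_0^2$. Combining Propositions 2, 3 and 4 gives the main characterisation.

**Proposition 5.** *Consider the cascade (1)–(2) under Assumption 1, controlled by (3).*

1. *If some tuning has at least one of the properties P1, P2, P3, then the mechanism is flat.*
2. *Let the mechanism be a two-joint arm or weakly coupled, and let $h_1T_{\max}$ be below a positive threshold depending only on $M$. If the mechanism is flat, then some tuning has all three properties.*

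*Under the hypotheses of part 2, each property is therefore attainable if and only if the mechanism is flat. If $h$ is bounded, there is no restriction on $T$.*

## 3 Analytical examples

**Serial arms.** The inertia matrix of a serial arm on a fixed base does not depend on the first angle. The first coordinate vector $\mathbf i$ is then a bounded Killing field of the metric. In Euclidean space a bounded Killing field is constant. Flatness therefore requires that $M_{11}$, the moment of inertia about the first axis, be independent of the configuration.

If $\nabla M_{11}(\bar x)\neq0$ at some $\bar x$, the motion of Proposition 1 is a steady rotation about the first axis:

$$
\mathcal E[\bar x+\theta\,\mathbf i]=\dot\theta^2U+\ddot\theta\,M(\bar x)\mathbf i,\qquad U=-\tfrac12\nabla M_{11}(\bar x).
$$

In this case P1 fails even without a disturbance. Take $h=h_u=d=0$, the gains (13), and $\theta=(\nu/\Omega)\sin\Omega t$ with $\Omega=\nu^{-1/2}$. The motion determines $u$ and $v=u+T\dot u$. Let $\hat z$ be the periodic response of the observer. Let $x_d$ be the periodic solution of the last equation of (3), regarded as a differential equation for the reference.

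This is an exact closed-loop solution. In the notation of the Appendix it satisfies

$$
e=\frac{s\,\Pi_1(s)}{\Pi(s)}\,(Bv-\ddot x).
$$

The second harmonic of $Bv$ has amplitude asymptotic to $\nu^2|BU|/2$. Consequently, as $\nu\to\infty$,

$$
\max|e|\sim\frac{3+6\kappa+\kappa^2}{\kappa^2\omega^3}\,|BU|\,\nu^{3/2},
$$

while the first three derivatives of $x_d$ are $O(\nu)$. An error bound linear in these derivatives, as in [18], is thus impossible for such an arm.

**A two-axis telescope mount.** Consider a rigid mount with perpendicular intersecting axes, azimuth $x_1$ and elevation $x_2$. Let $(I_{ij})$ be the inertia tensor of the tube about the intersection point, in a body frame whose second axis is the elevation axis. Let $I_0$ be the moment of inertia of the fork. The angular velocity of the tube is $(\dot x_1\sin x_2,\ \dot x_2,\ \dot x_1\cos x_2)$, so

$$
\begin{aligned}
M_{11}&=I_0+I_{11}\sin^2x_2+I_{33}\cos^2x_2+I_{13}\sin2x_2,\\
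M_{12}&=I_{12}\sin x_2+I_{23}\cos x_2,\qquad M_{22}=I_{22}.
\end{aligned}
$$

By the previous example and Appendix A.4, a two-joint arm is flat exactly when $M_{11}$ is constant. For small $h_1T_{\max}$, each of P1–P3 is therefore attainable if and only if

$$
I_{11}=I_{33},\qquad I_{13}=0 .
$$

The products of inertia $I_{12}$ and $I_{23}$ are unrestricted. They generate torques quadratic in the velocity, yet they do not prevent a linear error bound. In contrast, any difference between $I_{11}$ and $I_{33}$ rules out all three properties for every tuning.

## 4 Conclusions

For linear ADRC on a revolute mechanism, flatness of the inertia metric is necessary for a linear error bound and for a positive global margin against time-varying input dynamics. For two-joint arms and weakly coupled mechanisms it is also sufficient, provided that the product of the viscous friction bound and the input lag is small. The obstruction comes from a property of the mechanism alone: every non-flat mechanism can sustain a constant non-zero torque in periodic motion.

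The negative results concern large signals, and they are compatible with local and semi-global stability. They do not exclude global stability of the unperturbed loop. The general constructions measure disturbances by their amplitude and use time-varying perturbations, whose time derivatives need not obey the bound assumed in [18]. Controllers with configuration-dependent gains, saturated integrators or feedback compensation of the Coriolis terms are not covered. It also remains open which flat mechanisms violating C1 admit a robust linear controller.

## A Appendix

### A.1 The ADRC structure in the general form

Put $\xi:=(\hat z_1-x_d,\hat z_2,\hat z_3,u)$. Equations (2)–(3) become

$$
\begin{aligned}
\dot\xi_1&=-K_1(e+\xi_1)+\xi_2-\dot x_d,\\
\dot\xi_2&=-K_2(e+\xi_1)-K_p\xi_1-K_d\xi_2+K_d\dot x_d+\ddot x_d,\\
\dot\xi_3&=-K_3(e+\xi_1),\\
T\dot u&=-u+B^{-1}\big(-K_p\xi_1-K_d\xi_2-\xi_3+K_d\dot x_d+\ddot x_d-h_u\big).
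\end{aligned}
$$

This has the form (4). For each axis, with the corresponding scalar gains, define

$$
\Pi_1:=(s+K_1)(s+K_d)+K_2+K_p,\qquad \Pi:=(s^3+K_1s^2+K_2s+K_3)(s^2+K_ds+K_p).
$$

The eigenvalues of $A_c$ are the roots of the Hurwitz polynomials $\Pi_1$, the numbers $-1/T_{ii}$, and zero with multiplicity $n$. The kernel of $A_c$ contains all vectors $(0,0,\xi_3,-B^{-1}\xi_3)$. Hence the zero eigenvalue is semisimple and $\exp(A_ct)$ is bounded.

On each axis the transfer function from $e$ to $Bv$ is $\Pi_0/(s\Pi_1)$ with $\deg\Pi_0\le2$. The separation principle for the double integrator gives

$$
\Pi=s^3\Pi_1+\Pi_0 .
$$

Thus $\Pi_0(0)=K_3K_p>0$, and Assumption 3 holds with $m=1$.

If $A_c\xi+B_ce=0$, the first three equations give successively $e+\xi_1=0$, $\xi_2=0$ and $\xi_1=0$. If also $u=0$, then $\xi_3=0$. Hence $\Sigma(0)$ is non-singular. The rank condition needs checking only at $s=0$, where it follows from this fact. Assumption 2 therefore holds.

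### A.2 Two properties of the functional $S$

The critical points of $S$ are closed geodesics of the torus. Those of bounded length correspond to critical points of the energy of broken geodesics with sufficiently many vertices, with the same critical values [16, §16]. That energy is a $C^\infty$ function of finitely many variables. By Sard's theorem, the critical values of $S$ form a null set.

Now let $S(z_i,\eta_i)=\alpha$ and $\nabla_\eta S(z_i,\eta_i)\to0$. After lattice translations and passage to a subsequence, $z_i\to z$, and $\eta_i\to\eta$ both weakly in $H^1$ and uniformly. Testing the gradient with $\eta_i-\eta$ gives

$$
\int_0^1\gamma_i'^TM(\gamma_i)(\eta_i'-\eta')\,d\theta\to0,
$$

because the term containing derivatives of $M$ is $O(\|\eta_i-\eta\|_\infty)$. The same integral with $\gamma'$ in place of $\gamma_i'$ tends to zero by weak convergence. Subtraction shows that $\eta_i'\to\eta'$ in $L^2$. Thus $S(z,\eta)=\alpha$ and $\nabla_\eta S(z,\eta)=0$.

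### A.3 Gains of the linear loop

For the gains (13), $\Pi=(s+\omega)^3(s+\kappa\omega)^2$. Put $Q:=\Pi_0/\Pi$. Without the lag, the loop is stable and

$$
Bv=-Qf,\qquad \dot y=\frac{1-Q}{s}\,f .
$$

For $\omega=1$,

$$
\Pi_0=(s+\kappa)^2+3\kappa^2s+(6\kappa+3\kappa^2)s^2 .
$$

On the imaginary axis, $|s/(s+\kappa)^2|\le1/(2\kappa)$ and $|s^2/(s+\kappa)^2|\le1$. Hence $\|Q\|_\infty\le1+11\kappa$ for $\kappa\le1$. By scaling, this bound holds for every $\omega$. For fixed $\kappa$, scaling also gives

$$
\|sQ\|_\infty=O(\omega),\qquad \|(1-Q)/s\|_\infty=O(1/\omega).
$$

With the lag, $Bu=(I+E)Bv$, where $E(s):=B\big((I+sT)^{-1}-I\big)B^{-1}$. This matrix function is stable, bounded uniformly in $T$, and $O(T_{\max}|s|)$ in the closed right half-plane. Therefore $\|QE\|_\infty=O(\omega T_{\max})$. For small $\omega T_{\max}$ the small-gain theorem gives internal stability, and

$$
Bu=-(I+E)(I+QE)^{-1}Qf,\qquad \dot y=\frac{1-Q}{s}\,(I+QE)^{-1}f .
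$$

These formulas give the bounds used in Section 2.6.

### A.4 Verification of condition C1

*Two-joint arms.* Let $M_{11}$ be constant, as flatness requires by Section 3. The metric is

$$
M_{11}\Big(dx_1+\frac{M_{12}}{M_{11}}\,dx_2\Big)^2+\frac{\det M}{M_{11}}\,dx_2^2 .
$$

Define

$$
\psi_2:=c\int_0^{x_2}\sqrt{\det M},\qquad \psi_1:=x_1+\int_0^{x_2}\frac{M_{12}}{M_{11}}-c'\psi_2,
$$

with constants $c>0$ and $c'$ chosen so that $\psi(x)-x$ is periodic. In these coordinates the metric has constant coefficients, so it is flat. The matrix $D\psi$ is upper triangular with positive diagonal. Hence C1 holds with $N=\operatorname{diag}(1,L)$ for large $L$.

*Weakly coupled mechanisms.* The map $\psi$ sends geodesics to uniformly traversed straight lines, so $D^2\psi(p,p')=D\psi\,\Gamma_x(p,p')$. For $p\in[-\pi,\pi]^n$, Gronwall's inequality along the segment from $x$ to $x+p$ gives

$$
\big\|D\psi(x)^{-1}D\psi(x+p)-I\big\|\le\exp(\pi\sqrt n\,\Gamma_0)-1<1
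$$

in the Euclidean operator norm. The mean of $D\psi$ over a period cell is $I$. Averaging over $p$ therefore gives $\|D\psi(x)^{-1}-I\|<1$. Thus $D\psi^{-1}$, and with it $D\psi$, has a positive definite symmetric part, and C1 holds with $N=I$.
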